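# Correlated Bayesian Bandits, Log-Concavity, and the Threshold for Vanishing Computational Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goel, Guha, and Munagala proved that the finite-horizon Bayesian bandit problem has vanishing computational regret when the arms have independent log-concave priors. We ask what log-concavity gives without independence. For $n$ arms and horizon $T$, we show that the worst per-step Bayes risk over all jointly log-concave priors is
$$\Theta\left(\frac{\log\left(1+\sqrt{n\log n/T}\right)}{\log n}\right),$$
and that a polynomial time index policy attains this bound. For $T\ge n\log n$, the total regret is therefore $\Theta(\sqrt{nT/\log n})$, which is below the $\Theta(\sqrt{nT})$ rate for general priors. For $n\le T^{1+o(1)}$, computational regret vanishes however the arms are correlated.

The second conclusion is sharp. For every $\delta>0$, vanishing computational regret with $T^{1+\delta}$ arms is impossible unless $NP\subseteq BPP$, even for truncated Gaussian priors. For exchangeable priors no restriction on $n$ is needed, and we obtain a similar extension for the secretary problem.

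## 1 Introduction

In the Bayesian multi-armed bandit problem, $n$ arms yield rewards in $[0,1]$ with unknown means $p=(p_1,\dots,p_n)$ drawn from a known prior. A policy plays one arm in each of $T$ steps. Its expected per-step reward can be compared with two benchmarks.

**Bayes Risk:** The benchmark is $E[\max_i p_i]$, the reward of a player who knows $p$.

**Computational Regret:** The benchmark is the best policy that knows only the prior, with no limit on its running time. This regret is never larger than the Bayes risk.

The second measure is due to Goel, Guha, and Munagala [8]. For independent priors with non-decreasing hazard rate, they achieve computational regret $O(\log\log T/\log T)$ for every $n$. Their policy ranks arms by an upper quantile of the prior, the *overflow index*, and explores only the highest ranked ones.

Independence is essential to this policy, since an index computed from marginals cannot tell many copies of one arm from many independent arms. Log-concavity, on the other hand, is naturally a property of the whole vector $p$. It holds for correlated Gaussians conditioned on the cube, for uniform distributions on convex sets, and for linear factor models with log-concave factors. We therefore ask: *How much does log-concavity of the prior help when nothing is assumed about the correlations?*

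**Known bounds for correlated priors.** For every prior, the MOSS policy [2] and Thompson sampling [4] have Bayes risk $O(\sqrt{n/T})$. This is tight for a prior that hides one good arm among identical bad ones [3], and it is vacuous for $n\ge T$. Stronger bounds hold when the prior has low dimension or small information gain [18, 20]. The recent bounds of Zhu, Duchi, and Van Roy [21] for strongly log-concave priors also grow with the dimension, which in our setting can be $n$. Bounds polylogarithmic in $T$ [12, 1] have constants that depend on the prior, and the approximation algorithms of [10, 9] assume independent arms. We know of no earlier improvement on $\sqrt{n/T}$ that holds uniformly over log-concave priors.

### 1.1 Our Results

**The Optimal Bayes Risk:** Let $\mathcal R(n,T)$ be the supremum, over priors for which $p$ is log-concave (Condition 2.1), of the smallest achievable Bayes risk. Our main result determines it up to absolute constants.

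**Theorem 1.1** (Proved in Sections 3 and 4). *For all $n\ge2$ and $T\ge1$,*
$$\mathcal R(n,T)=\Theta(\psi(n,T)),\qquad\text{where}\quad \psi(n,T)=\frac{\log\left(1+\sqrt{n\log n/T}\right)}{\log n}.$$
*If $n=T^{c+o(1)}$ for a constant $c\ge1$, then $\mathcal R(n,T)\to1-1/c$. The upper bounds are attained by a randomized polynomial time policy that uses the prior only through independent samples of $p$. The lower bounds hold for i.i.d. priors and Bernoulli rewards.*

Thus the worst log-concave prior is, up to constants, an i.i.d. one. For $T\ge n\log n$, the theorem improves the general bound by a factor of order $\sqrt{\log n}$. It also remains informative when there are more arms than plays.

**Corollary 1.2.** *For log-concave priors, a polynomial time policy has computational regret $o(1)$ if $n\le T^{1+o(1)}$, and $O(\log\log T/\log T)$ if $n\le T\log^{O(1)}T$.*

For larger $n$ the Bayes risk can be constant. With independent arms, computational regret vanishes nevertheless [8]. With correlated arms it does not.

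**Theorem 1.3** (Proved in Appendix B). *Assume $NP\not\subseteq BPP$. For every $\delta>0$ there is $c_\delta>0$ such that no randomized polynomial time policy has computational regret at most $c_\delta$ on all log-concave instances with $n\le T^{1+\delta}$ and $T$ sufficiently large. This holds even if the prior is an explicit Gaussian conditioned on $[0,1]^n$, and each play of arm $i$ returns $p_i$ exactly.*

---

**Margin Policy**

For a set $S$ of arms, let $p(S)=\max_{i\in S}p_i$. All probabilities refer to the prior.

1. Let $m\le n$ be the largest integer with $m\log m\le T$. While $k>m$ arms remain, delete one whose probability of being the unique best among them is at most $1/(k-1)$. Call the remaining set $S$. If $m=1$, play its arm throughout.
2. Choose a nonempty *guard set* $H\subseteq S$ of size $O(\sqrt m\log m)$ with $\Pr[p_j>p(H)]\le m^{-1/2}$ for all $j\in S$.
3. For $j\in S\setminus H$, choose a *margin* $a_j\ge0$ with
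$$\Pr[p(S)-p_j\le a_j]\ge m^{-1/4},\qquad \Pr[p(S)-p_j<a_j]\le3m^{-1/4}.$$
4. Let $L=\log m$ and $b=\sqrt{T/(mL)}$. Set $h_j(s)=bL$ for $j\in H$, and $h_j(s)=\min\{bL,\ b+a_js/2\}$ otherwise.
5. If arm $j$ has earned $X_j(s)$ in $s$ plays, its index is $I_j(s)=(X_j(s)+h_j(s))/s$, with $I_j(0)=\infty$. Always play an arm of $S$ with the largest index.

**Figure 1:** The Margin Policy.

---

**Our Policy and its connection to earlier work:** The margin takes the place of the overflow index. It is a lower quantile of the *gap to the best arm*, and so it reflects the correlations. Outside the guard set, the bonus is so small that the best arm may well be abandoned. Our main lemma (Lemma 3.4) shows that under log-concavity, an almost equally good arm survives.

Several ingredients have precedents. Bonuses proportional to $1/s$ appear in [19], and arm-dependent bonuses in [14]. Tracking the lowest value of an index comes from the analysis of MOSS [2]. The guard set is an approximately stable committee [11], or a form of Condorcet winning set [7], whose voters are the draws from the prior. Lemma 3.3 is a weak version of the result of [11], included with a short proof. Maxima of *independent* variables with monotone hazard rate are studied in [5, 8, 16], and order statistics of *uncorrelated* log-concave vectors in [13].

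**Other Applications:** For exchangeable log-concave priors, a policy that ignores the prior has computational regret $O(\log\log T/\log T)$ for every $n$ (Section 3.4). The secretary bound of [8] likewise extends to exchangeable log-concave values (Appendix A).

## 2 Preliminaries

Let $U$ be the set of arms. The prior is a joint distribution over reward distributions $D=(D_1,\dots,D_n)$ on $[0,1]$, and $p_i$ is the mean of $D_i$. Given $D$, all rewards are independent. Write
$$\Phi(S)=E[p(S)],\qquad \Delta_j=p(U)-p_j .$$
If a policy has expected total reward $V$ and plays arm $j$ a total of $N_j$ times, its total regret is
$$\mathrm{Reg}=T\Phi(U)-V=E\Big[\sum_j\Delta_jN_j\Big].$$
Its Bayes risk is $\mathrm{Reg}/T$. Its computational regret is $OPT-V/T$, where $OPT$ is the supremum of $V/T$ over all policies. Logarithms are natural, and $x_+=\max(x,0)$.

**Condition 2.1 (Joint Log-Concavity).** For all convex sets $A,B$ and $\lambda\in(0,1)$,
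$$\Pr[p\in\lambda A+(1-\lambda)B]\ge\Pr[p\in A]^\lambda\Pr[p\in B]^{1-\lambda}.$$

The condition holds whenever $p$ has a log-concave density [17]. It is preserved by affine maps, and in particular by passing to a subset of the arms. It covers products of the Beta, Gaussian, and Uniform priors considered in [8], although not every product of monotone hazard rate distributions.

**Example:** Log-concave marginals would not suffice. Give each $p_i$ density proportional to $n^{-x}$ on $[0,1]$. Split its range into a top part of probability $1/(2n)$, a bottom part of probability $1-1/\log n$, and a middle part. Top values are $1-o(1)$ and bottom values are $o(1)$. With probability $1/2$, put one random arm in the top part and the others in the bottom part. With probability $1/\log n-1/(2n)$, put all arms in the middle part, and otherwise put them all in the bottom part. Given the parts, draw the values independently. The marginals are as prescribed, but the Bayes risk is at least $1/2-o(1)$ whenever $T=o(n)$.

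We use the following form of Hoeffding's inequality. It follows from the maximal inequality for the supermartingale $\exp(\lambda W(s)-\lambda^2s/8)$ with $\lambda=8\alpha$.

**Lemma 2.1.** *Let $X_1,X_2,\dots\in[0,1]$ be i.i.d. with mean $\mu$, and let $W(s)=\sum_{i\le s}(\mu-X_i)$. For $\alpha,h\ge0$,*
$$\Pr[\exists s:\ W(s)>h+\alpha s]\le e^{-8\alpha h}.$$

## 3 Bayes Risk: Upper Bounds for Log-Concave Priors

### 3.1 Properties of Log-Concave Priors

Condition 2.1 enters only through the next lemma. It says that an arm which rarely beats a set does not beat it by much.

**Lemma 3.1.** *Let $S$ be nonempty and $j\notin S$. Let $g=p_j-p(S)$ and $q=\Pr[g>0]$.*

*(a) If $a\ge0$ and $\Pr[g\ge-a]\ge r>q$, then $E[g_+]\le aq/\log(r/q)$.*

*(b) If $q<1/e$, then $E[g_+]\le\Phi(S)\,q/(\log(1/q)-1)$.*

*Both bounds are read as zero if $q=0$.*

*Proof.* Since $g$ is a concave function of $p$, Condition 2.1 implies that $F(t)=\Pr[g>t]$ is log-concave in $t$. Assume $q>0$, so that $F$ is positive near $0$. A supporting line to $\log F$ at $0$ gives $\lambda$ with
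$$F(t)\le qe^{-\lambda t}\quad\text{for all real }t.$$
Here $\lambda>0$, because $F(-2)=1>q$. Integrating over $t>0$ gives $E[g_+]\le q/\lambda$.

For (a), let $t\uparrow-a$ to get $r\le qe^{\lambda a}$, that is, $1/\lambda\le a/\log(r/q)$. For (b), use $p(S)\ge(-g)_+$ to get
$$\Phi(S)\ge\int_0^{\log(1/q)/\lambda}(1-qe^{\lambda t})\,dt\ge\frac{\log(1/q)-1}{\lambda}.\qquad\square$$

Among any $k$ arms, some arm is the unique best with probability at most $1/k$. Step (1) can therefore always be carried out.

**Lemma 3.2.** *Let $4\le m\le n$, and apply the deletion rule of Step (1) until a set $S$ of $m$ arms remains. Then*
$$\Phi(S)\ge\frac{\log(m/4)}{\log n}\,\Phi(U)\ge\Phi(U)-\frac{\log(4n/m)}{\log n}.$$

*Proof.* Let $S_k$ be the set when $k$ arms remain. By Lemma 3.1(b) with $q\le1/k$,
$$\Phi(S_{k+1})\le\Phi(S_k)\left(1+\frac1{k\log(k/e)}\right).$$
The product of these factors over $m\le k<n$ is at most
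$$\exp\left(\int_{m-1}^n\frac{dx}{x\log(x/e)}\right)=\frac{\log(n/e)}{\log((m-1)/e)}.$$
Now use $(m-1)/e\ge m/4$ and $\Phi(U)\le1$. $\square$

**Lemma 3.3.** *For any distribution of means on $m\ge2$ arms, there is a nonempty set $H$ of size $O(\sqrt m\log m)$ with $\Pr[p_j>p(H)]\le1/(2\sqrt m)$ for all $j$.*

*Proof.* Let $A$ be the set of arms not yet known to satisfy the inequality, initially all arms. Form $B$ from $r=\lceil8\sqrt m\rceil$ independent uniform draws from $A$. For a further uniform draw $j$, symmetry shows that $\Pr[p_j>p(B)]$ is at most $1/(r+1)$ on average over $j$ and $B$.

By Markov's inequality, the expected fraction of $j\in A$ with $\Pr[p_j>p(B)]>1/(2\sqrt m)$ is at most $1/4$. So with probability at least $1/2$, this fraction is at most $1/2$. Add such a $B$ to $H$ and repeat. After $O(\log m)$ additions, $A$ is empty. $\square$

We now bound the loss when each arm survives at a rate proportional to its margin.

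**Lemma 3.4.** *Let $H$ be nonempty. Suppose that every $j\notin H$ satisfies $\Pr[p_j>p(H)]\le n^{-1/2}$ and $\Pr[\Delta_j\le a_j]\ge n^{-1/4}$. For $t>0$, let $R$ contain $H$, and contain each other arm $j$ with probability $1-e^{-ta_j}$, independently of each other and of $p$. Then*
$$E[p(U)-p(R)]\le\frac4{t\log n}.$$

*Proof.* First fix $R$ and $j\notin R$, and let $g=p_j-p(R)$. Since $R\supseteq H$, we have $\Pr[g>0]\le n^{-1/2}$. Since $g\ge-\Delta_j$, we have $\Pr[g\ge-a_j]\ge n^{-1/4}$. Lemma 3.1(a) gives
$$E[(p_j-p(R))_+\mid R]\le\frac{4a_j}{\log n}\Pr[p_j>p(R)\mid R].$$
Now $p(U)-p(R)\le\sum_j(p_j-p(R))_+$. Summing over $j$ and averaging over $R$,
$$E[p(U)-p(R)]\le\frac4{\log n}\,E\Big[\sum_{j\notin H}a_j\mathbf 1\{p_j>p(R)\}\Big].\tag{1}$$

Next fix $p$ instead, and number the arms outside $H$ in decreasing order of their means. The event $p_j>p(R)$ requires that none of the arms $1,\dots,j$ is in $R$. Given $p$, the expectation on the right of (1) is therefore at most
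$$\sum_ja_je^{-t(a_1+\dots+a_j)}\le\int_0^\infty e^{-tx}\,dx=\frac1t.\qquad\square$$

### 3.2 Analysis

We begin with the case $T\ge n\log n$. Then no arm is deleted, $L=\log n$, and $b\ge1$. Draw $T$ rewards for each arm in advance, and define
$$M=\min\Big\{1,\ \max_j\min_{1\le s\le T}I_j(s)\Big\}.$$

**Lemma 3.5.** $\mathrm{Reg}\le2T\,E[p(U)-M]+O(nb)$.

*Proof.* At every step some arm has index at least $M$, and hence so does the arm played. Applying this to the last play of arm $j$ gives
$$X_j(N_j)\ge N_jM-1-h_j(N_j).$$
Here we used that $M\le1$ and that $X_j$ and $h_j$ are non-decreasing. The inequality is trivial if $N_j\le1$. Summing over arms,
$$\mathrm{Reg}\le T\,E[p(U)-M]+n+E\Big[\sum_jh_j(N_j)\Big].$$

We always have $h_j(N_j)\le bL$. If $j\notin H$ and $\Delta_j\ge a_j$, we also have $h_j(N_j)\le b+\Delta_jN_j/2$. By Step (3),
$$E\Big[\sum_jh_j(N_j)\Big]\le nb+\frac{\mathrm{Reg}}2+bL\left(|H|+3n^{3/4}\right)=\frac{\mathrm{Reg}}2+O(nb).$$
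Substituting and rearranging proves the lemma. $\square$

**Lemma 3.6.** $E[p(U)-M]\le\dfrac9{8bL}$.

*Proof.* Condition on $D$, and let $W_j(s)=sp_j-X_j(s)$. Call arm $j$ *sound* if $j\in H$, or if $W_j(s)\le b+a_js/2$ for all $s\le T$. These events are conditionally independent. By Lemma 2.1, each $j\notin H$ is sound with conditional probability at least $1-e^{-4ba_j}$.

So for every $D$, the set of sound arms stochastically dominates the set $R$ of Lemma 3.4 with $t=4b$. Let $J$ be the sound arm of largest mean, with ties broken by label. Then
$$E[p(U)-p_J]\le\frac1{bL}.\tag{2}$$

Let $Z_j=\max_{1\le s\le T}\big((W_j(s)-bL)/s\big)_+$. A sound arm has $I_j(s)\ge p_j-Z_j$ for all $s\le T$, and therefore $M\ge p_J-Z_J$. Lemma 2.1 gives $\Pr[Z_j>z\mid D]\le e^{-8bLz}$, so $E[Z_j\mid D]\le1/(8bL)$.

It remains to pass from a fixed arm to $J$. Given $D$, the event $J=j$ is the intersection of "$j$ is sound" with an event about the other arms. Soundness is non-decreasing in the rewards of arm $j$, while $Z_j$ is non-increasing in them. By Harris's inequality, two such functions of independent variables have non-positive covariance. Hence
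$$E[Z_J\mid D,J=j]=E[Z_j\mid D,\ j\text{ sound}]\le\frac1{8bL}.$$
Adding this to (2) completes the proof. $\square$

**Theorem 3.7.** *The policy in Figure 1 has Bayes risk $O(\psi(n,T))$. If $n=T^{c+o(1)}$ with $c\ge1$, its Bayes risk is at most $1-1/c+o(1)$.*

*Proof.* If $T\ge n\log n$, the two lemmas give
$$\mathrm{Reg}=O\left(\frac T{bL}+nb\right)=O\left(\sqrt{\frac{nT}{\log n}}\right)=O(T\psi(n,T)).$$

If $T<n\log n$, then $m<n$, and the maximality of $m$ gives $m\ge T/(2\log n)$. When $m\ge4$, Lemma 3.2 and the first case, applied to $S$, bound the Bayes risk by
$$\frac{\log(8n\log n/T)}{\log n}+O\left(\frac1{\log m}\right).$$
This proves the second claim. It also proves the first when $m\ge\max(4,\sqrt n)$. For smaller $m$ we have $\psi(n,T)=\Omega(1)$, and the first claim is trivial. $\square$

### 3.3 Implementation from Samples

Draw $\mathrm{poly}(n,\log T)$ independent copies of $p$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over the at most $n2^n$ pairs $(j,S)$. With probability at least $1-1/(nT)$, every variable $p(S)-p_j$ then has its empirical distribution function uniformly within $1/(4n^2)$ of the true one.

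Now work with the empirical distribution. In Step (1), delete the arm that is least often the unique best. In Step (2), run the procedure of Lemma 3.3, allowing $O(\log(nT))$ attempts per round. In Step (3), use the empirical quantile at level $\min(1,2m^{-1/4})$.

The slack in Figure 1 absorbs the estimation errors, and the probability of failure adds $O(1/(nT))$ to the Bayes risk. This proves the upper bounds of Theorem 1.1, and Corollary 1.2 follows by substitution.

### 3.4 Exchangeable Priors

**Corollary 3.8.** *Suppose $(D_1,\dots,D_n)$ is exchangeable and Condition 2.1 holds. For every $n$, running MOSS on the first $m=\min(n,\lceil T/\log^2T\rceil)$ arms has computational regret $O(\log\log T/\log T)$.*

*Proof.* By exchangeability, $\Phi(S)$ depends only on $|S|$, and we write it as $\Phi_{|S|}$. The unplayed arms remain exchangeable given the history. We may therefore assume that a policy opens new arms in order of their labels, which gives $OPT\le\Phi_{\min(n,T)}$.

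If $m<\min(n,T)$, Lemma 3.2 gives $\Phi_{\min(n,T)}-\Phi_m=O(\log\log T/\log T)$. MOSS loses a further $O(\sqrt{m/T})=O(1/\log T)$ per step [2]. $\square$

## 4 Lower Bounds

The following theorem completes Theorem 1.1. It is proved in Appendix B.

**Theorem 4.1.** *For all $n\ge2$ and $T\ge1$, there is an i.i.d. log-concave prior with Bernoulli rewards under which every policy has Bayes risk $\Omega(\psi(n,T))$. There is also one under which every policy has Bayes risk at least $(\log(n/T)-3)/(\log n+5)$.*

**Bound on Computational Regret:** Theorem 1.3 uses the fact that with correlations, a policy can play some arms to learn where to look among the others. We create a *probe* arm for each vertex of a graph, and about $T^{1+\delta}$ *prize* arms. Probes at adjacent vertices carry overlapping information, so the best preparation for searching the prizes is to play a large independent set. The proof in Appendix B uses noiseless rewards, and we leave open whether the hardness persists for Bernoulli rewards.

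## A Secretary Problem: Exchangeable Values

Values $p_1,\dots,p_n\in[0,1]$ arrive in order, and one must be accepted on arrival. The aspiration strategy rejects the first $m$ values. It then accepts the first value that is at least their maximum, or the last value if there is none.

**Theorem A.1.** *If $p$ is exchangeable and log-concave, the aspiration strategy with $m=\lceil n/\log n\rceil$ has expected value at least $E[\max_ip_i]-O(\log\log n/\log n)$.*

*Proof.* A uniformly chosen maximizer has a uniformly distributed position. So with probability at least $1-m/n$, the accepted value is at least $\max_{i\le m}p_i$. The expected value is thus at least $\Phi_m-m/n$. By Lemma 3.2, $\Phi_m\ge\Phi_n-\log(4\log n)/\log n$. $\square$

## B Proofs from Section 4

### B.1 Proof of Theorem 4.1

Let $L=\log n$ and $x=nL/T$, and let $x_0$ be a large absolute constant. Let $Y_1,\dots,Y_n$ be i.i.d. with density proportional to $e^{-y}$ on $[0,L+5]$. For $0\le t\le L$ we have $\Pr[\max_iY_i<L-t]\le\exp(-e^t/2)$. In particular, $E[\max_iY_i]\ge L-2$.

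**Short horizons.** Take $p_i=Y_i/(L+5)$, and let $k\in[1,T]$ be the expected number of distinct arms played. When an arm is first played, its conditional law is still its prior. The largest $Y_i$ among played arms therefore has expectation at most
$$\log k+k\,E[(Y_1-\log k)_+]\le\log k+1.$$
Hence
$$\frac{\mathrm{Reg}}T\ge\frac{\log(n/k)-3}{L+5}.\tag{3}$$
Since $k\le T$, this proves the second claim.

Suppose $x>x_0$. Then $n$ is large, so $\Pr[p(U)<1/2]\le1/n$ and $E[p_i]\le1/6$. Counting only the regret of first plays,
$$\frac{\mathrm{Reg}}T\ge\frac k{3T}-\frac1n.\tag{4}$$
If $k\le n/\sqrt x$, use (3). Otherwise $k/T>\sqrt x/L$, and we use (4). In both cases the Bayes risk is $\Omega((\log x)/L)=\Omega(\psi(n,T))$.

**Long horizons.** Suppose $x\le x_0$. Take
$$p_i=\tfrac12+sY_i,\qquad s=\frac{\sqrt{x/x_0}}{36L}=\Theta\left(\sqrt{\frac n{TL}}\right).$$
The means lie in an interval of length $w=s(L+5)\le9sL\le1/4$. Let $\mathcal E_i$ be the event that $\max_{j\ne i}Y_j\in[L+2,L+3]$. Then
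$$\Pr[\mathcal E_i]\ge\frac{n-1}n(e^{-2}-e^{-3})(1-e^{-2})=\Omega(1).$$

On $\mathcal E_i\cap\{Y_i\le1\}$, which has probability $\Omega(1)$, each play of $i$ loses at least $sL$. On $\mathcal E_i\cap\{Y_i\ge L+4\}$, which has probability $\Omega(1/n)$, each play of another arm loses at least $s$. Events of the second kind are disjoint for different $i$. Averaging the two resulting lower bounds,
$$\mathrm{Reg}\ge\Omega(1)\sum_i\Big(sL\,E[N_i\mid\mathcal E_i,Y_i\le1]+\frac sn\,E[T-N_i\mid\mathcal E_i,Y_i\ge L+4]\Big).\tag{5}$$

Fix $(Y_j)_{j\ne i}$ in $\mathcal E_i$, and fix values $y\le1$ and $y'\ge L+4$. Let $P$ and $P'$ be the laws of the run when $Y_i=y$ and $Y_i=y'$. The divergence between the two Bernoulli laws of arm $i$ is at most $6w^2$. The divergence decomposition and the Bretagnolle–Huber inequality [15, Lemma 15.1 and Theorem 14.2] give
$$P[N_i>T/2]+P'[N_i\le T/2]\ge\tfrac12\exp\left(-6w^2E_P[N_i]\right).$$
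By Markov's inequality, either $E_P[N_i]\ge\min\{1/(10w^2),\,T/16\}$ or $P'[N_i\le T/2]\ge1/8$. Averaging over the fixed values and substituting into (5),
$$\mathrm{Reg}=\Omega\left(\min\left\{\frac{nsL}{w^2},\ nsLT,\ sT\right\}\right)=\Omega\left(\sqrt{\frac{nT}L}\right).\qquad\square$$

### B.2 Proof of Theorem 1.3

We may assume that $\delta\le1$ is rational. For some constant $\gamma\in(0,1)$, the following problem is NP-hard [6]: given a 3-regular graph $G$ and an integer $k$, distinguish independence number at least $k$ (YES) from at most $(1-\gamma)k$ (NO). We may assume that $G$ is large. We may also assume that it has between $2k$ and $4k$ vertices, since the other cases are trivial.

**The instance.** Set $T=3k$ and $\ell=\log T$. Let $d\in[T,2T]$ be the number of edges, and let $\beta=T/(4d)\in[1/8,1/4]$. Let $\rho>0$ be a small rational constant depending on $\delta$ and $\gamma$.

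Let $c_v\in\{0,1\}^d$ be the edge incidence vector of vertex $v$. The reduction draws $N=\lfloor T^{1+\delta}/2\rfloor$ independent vectors $u_j\sim\mathcal N(0,I/d)$, which become part of the instance. The hidden variables are $\theta\sim\mathcal N(0,I_d)$ and independent standard normals $\xi_v,\zeta_j$. Put
$$z_v=\langle c_v,\theta\rangle+\xi_v,\qquad y_j=\rho\langle u_j,\theta\rangle+\zeta_j.$$
Probe $v$ has *score* $1+z_v/T$, and prize $j$ has score $y_j/\sqrt{2\ell}$. An arm with score $r$ always pays $1/2+r/20$. There are at most $T^{1+\delta}$ arms.

Below, "w.h.p." means with probability $1-o(1)$. W.h.p. all $\|u_j\|^2\le2$. Given this, w.h.p. all scores lie in $[-10,10]$ and all probe scores are $1+o(1)$. Conditioning on the cube thus changes the prior by $o(1)$ in total variation. So does rounding its parameters to polynomially many bits, since the covariance is at least $(20T)^{-2}I$. We may therefore prove w.h.p. statements under the unconditioned Gaussian.

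After a set $B$ of arms has been observed, adaptively or not, the posterior covariance of $\theta$ is $I-K_B$, where
$$K_B=I-\Big(I+\sum_{v\in B}c_vc_v^\top+\rho^2\sum_{j\in B}u_ju_j^\top\Big)^{-1}.$$
For a prize $j\notin B$, these observations reduce the variance of $y_j$ by $Q_j(B)=\rho^2u_j^\top K_Bu_j$. This quantity is non-decreasing in $B$. Define the increasing functions
$$f(x)=x-\frac{(x-1+\gamma)_+}{42},\qquad\nu(x)=\rho^2\left(\beta f(x)+3\rho^2\right).$$

**Lemma B.1.** *In the NO case, the following holds w.h.p. over the $u_j$. For every $x\ge0$ and every set $B$ of at most $T$ arms containing at most $xk$ probes, fewer than $T$ prizes $j\notin B$ have $Q_j(B)>\nu(x)$.*

*Proof.* Let $S$ be the set of probes in $B$. Suppose it induces $e(S)$ edges and has adjacency eigenvalues $\lambda_i\in[-3,3]$. The Gram matrix of $\{c_v\}_{v\in S}$ has eigenvalues $3+\lambda_i$. Since $\sum_i\lambda_i=0$ and $\sum_i\lambda_i^2=2e(S)$,
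$$\operatorname{tr}K_S=\sum_i\frac{3+\lambda_i}{4+\lambda_i}=\sum_i\left(\frac34+\frac{\lambda_i}{16}-\frac{\lambda_i^2}{16(4+\lambda_i)}\right)\le\frac{3|S|}4-\frac{e(S)}{56}.$$
Deleting one endpoint of each induced edge leaves an independent set, so $e(S)\ge|S|-(1-\gamma)k$. Hence $\operatorname{tr}K_S\le\frac{3k}4f(x)$. By the rank-one inverse formula, each prize in $B$ adds at most $\rho^2\|u_j\|^2\le2\rho^2$ to the trace. Therefore
$$\operatorname{tr}K_B/d\le\beta f(x)+2\rho^2.$$

Fix $B$ and the vectors of its prizes. The variables $u_j^\top K_Bu_j$ for $j\notin B$ are independent, with mean $\operatorname{tr}K_B/d$. Since $0\preceq K_B\preceq I$, Bernstein's inequality for weighted sums of squared normals shows that each exceeds its mean by $\rho^2$ with probability $e^{-\Omega(\rho^4d)}$. A union bound over $B$ and over sets of $T$ such prizes gives failure probability $(n+1)^{2T}e^{-\Omega(\rho^4dT)}=o(1)$. $\square$

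**Lemma B.2.** *In the NO case, fix vectors that satisfy Lemma B.1 and $\|u_j\|^2\le2$. For every policy, w.h.p. the average score is at most*
$$1+\rho\sqrt{\delta\beta}\max_{0\le x\le3}\left(1-\frac x3\right)\sqrt{f(x)}+4\rho^2.$$

*Proof.* Fix $x\in[0,4]$ and write $\nu=\nu(x)$. For small $\rho$ we have $\nu\le\delta$. Halt the policy just before its number of probe plays would exceed $xk$.

Let $B_t$ be the set of arms played in the first $t$ steps of the halted run. Let $\mathcal F_t$ be the history, including the policy's random coins, so that $\mathcal F_t$ determines $B_{t+1}$. For a prize $j$, define the stopping time $\tau_j$ as the first $t\in\{0,\dots,T-1\}$ with
$$j\in B_{t+1}\quad\text{or}\quad Q_j(B_{t+1})>\nu.$$
Call $j$ *flagged* if there is such a $t$, and set $\tau_j=T$ otherwise. Every played prize is flagged. By Lemma B.1 applied to $B_T$, at most $2T$ prizes are flagged.

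Let $m_j=E[y_j\mid\mathcal F_{\tau_j}]$. The martingale $E[y_j\mid\mathcal F_t]$ starts at zero and has conditionally Gaussian increments. Up to time $\tau_j$, their conditional variances sum to $Q_j(B_{\tau_j})\le\nu$. Hence $E[e^{\mu m_j}]\le e^{\mu^2\nu/2}$ for all $\mu$. Given $\mathcal F_{\tau_j}$, which determines whether $j$ is flagged, $y_j-m_j$ is a centered Gaussian of variance at most $\sigma^2=1+2\rho^2$.

Set $a=\sqrt{2\delta\nu\ell}$, $\mu=a/\nu$, and $\lambda=\sqrt{2\ell}/\sigma$. Since $\nu\le\delta$, we have $\lambda\le\mu$, and so $e^{\lambda(m_j-a)}\le1+e^{\mu(m_j-a)}$. It follows that
$$E\Big[\sum_{j\text{ flagged}}e^{\lambda(y_j-a)}\Big]\le e^{\lambda^2\sigma^2/2}\left(2T+Ne^{-a^2/(2\nu)}\right)=T(2T+NT^{-\delta})\le3T^2.$$
With probability at least $1-3/\ell$, every played prize therefore has $y_j\le a+(2\ell+\log\ell)/\lambda$. Its score is then at most
$$\sigma+\sqrt{\delta\nu}+o(1)\le1+\rho\sqrt{\delta\beta f(x)}+(1+\sqrt3)\rho^2+o(1).$$

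W.h.p. this holds simultaneously for the constantly many multiples of $\rho^2$ in $[0,4]$. Suppose the unhalted run makes $xk$ probe plays, where $x\le3$. Rounding $x$ up to such a multiple increases the last bound by at most $\rho^2/2$. So a fraction $1-x/3$ of the plays have score at most $1+\rho\sqrt{\delta\beta f(x)}+4\rho^2$, and the others have score $1+o(1)$. $\square$

**Lemma B.3.** *In the YES case, w.h.p. over the $u_j$, some policy w.h.p. has average score at least $1+\frac23\rho\sqrt{\delta\beta}-o(1)$.*

*Proof.* Play the probes of an independent set $S$ of size $k$, and compute
$$\hat\theta=E[\theta\mid z_S]=\tfrac14\sum_{v\in S}z_vc_v.$$
Next, play once each of the $\lceil T/\ell\rceil$ prizes with the largest $\langle u_j,\hat\theta\rangle$. Play the best of these for the remaining steps.

We analyze this policy over the randomness of both the $u_j$ and the hidden variables. The $c_v$ for $v\in S$ are orthogonal, so $\|\hat\theta\|^2$ is distributed as $\frac34\chi_k^2$, which is $(1+o(1))\beta d$ w.h.p. Given $\hat\theta$, the $N$ inner products are i.i.d. centered Gaussians of variance $\|\hat\theta\|^2/d$. We select a fraction $T^{-\delta-o(1)}$ of them. So w.h.p. every selected prize has
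$$\langle u_j,\hat\theta\rangle\ge(1-o(1))\sqrt{2\delta\beta\ell}.$$

Let $j^*$ be the selected prize with the largest $\zeta_j$. The selection is independent of $\zeta$, so w.h.p. $\zeta_{j^*}\ge(1-o(1))\sqrt{2\ell}$. The vector $\theta-\hat\theta$ is independent of $(u,z_S,\zeta)$ and has covariance at most $I$. Thus w.h.p. $|\langle u_{j^*},\theta-\hat\theta\rangle|=o(\sqrt\ell)$.

The score of $j^*$ is therefore at least $1+\rho\sqrt{\delta\beta}-o(1)$. The policy earns at least this much in a fraction $2/3-o(1)$ of the steps, and $1+o(1)$ in a fraction $1/3$. Applying Markov's inequality to the failure probability conditional on the $u_j$ gives the statement. $\square$

**Completing the reduction.** On $[0,3]$, the function $(1-x/3)\sqrt x$ has maximum $2/3$, attained only at $x=1$. Since $f(x)\le x$ and $f(1)<1$, the maximum in Lemma B.2 equals $2/3-\kappa$ for some $\kappa>0$ depending only on $\gamma$.

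Choose $\rho$ small enough that also $5\rho\le\kappa\sqrt{\delta/8}$, and let
$$A=\frac12+\frac1{20}\left(1+\frac23\rho\sqrt{\delta\beta}\right).$$
Under the conditioned prior, rewards lie in $[0,1]$. Lemmas B.2 and B.3 thus show that, w.h.p. over the reduction,
$$OPT\ge A-o(1)\ \text{ in the YES case},\qquad OPT\le A-\frac{\rho^2}{20}+o(1)\ \text{ in the NO case}.$$

Suppose a polynomial time policy had computational regret at most $c_\delta=\rho^2/40$. We can sample the prior by rejection, to any polynomial number of bits. We can therefore simulate the policy and estimate its per-step value to within $\rho^2/200$ w.h.p. This distinguishes the two cases in randomized polynomial time, so $NP\subseteq BPP$. $\square$
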